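\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Exploration Vanishing in RLVR: Three Inequalities, No Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model trained on its own verified answers tends to reinforce the solutions it already knows. Yu's Exploration Vanishing theorem expresses this in three claims: a rare mode is seldom sampled, the discovered mode gains probability mass, and the gap between \texttt{pass@k} and \texttt{pass@1} closes as that mass approaches one. The original proof uses two Taylor approximations and an approximate substitute for the sampled gradient. We give a shorter, exact proof built on one elementary inequality per claim. The central one, borrowed from expectation-maximization, says that a mode gains at least as much mass as expected log-likelihood. The second claim needs a precise reading. At small learning rates, we prove it for the update that the original proof analyzes, and in expectation for the sampled update away from stationary points. An example with three responses shows that it is false for individual sampled batches.
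\end{abstract}

\section{Introduction}

The reasoning ability of a Large Language Model (LLM) is often measured by \texttt{pass@k} \cite{chen2021}, the chance that \(k\) independent attempts include a correct one. Reinforcement Learning with Verifiable Rewards (RLVR) raises \texttt{pass@1}, but it can also erode the benefit of further attempts \cite{yue2025}.

Yu \cite{yu2025} explains this with the Exploration Vanishing theorem (Theorem 3.2 there), which concerns a discovered mode \(M_1\) and a rare mode \(M_2\) of correct responses. That proof expands the probability of sampling \(M_2\) to first order. It then replaces the gradient of the batch log-likelihood by the gradient of the log-mass of \(M_1\), and expands the new mass to first order. Finally, it computes the \texttt{pass@k} gap as though only \(M_1\) were correct.

In this paper, we replace these calculations by three comparisons:

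1. The chance that some sample lands in \(M_2\) is at most the sum of the individual chances.

2. The gain in the mass of \(M_1\) is at least its gain in expected log-likelihood, because \(u-1\ge\log u\).

3. Both \texttt{pass@1} and \texttt{pass@k} lie between the mass of \(M_1\) and \(1\).

The resulting proof takes a few lines and invokes no outside result. It establishes monotonicity for the update analyzed in \cite{yu2025}, with the small learning rate that the first-order expansion there presupposes. One could also read the theorem as promising monotonicity for the raw sampled update, with probability tending to one as \(M_2\) becomes rare. We do not prove that reading: Proposition~\ref{prop:counter} refutes it.

\section{Background and Related Work}

\subsection{Policies and Verifiable Rewards}

We fix a prompt and omit it from the notation. Responses are token sequences of bounded length, so there are finitely many. As with any softmax decoder, the policy gives each response \(y\) a positive probability \(\pi_\theta(y)\), which we assume differentiable in \(\theta\in\mathbb{R}^d\). The parameterization is otherwise arbitrary. A verifier \(V(y)\in\{0,1\}\) accepts exactly the responses in a set \(Y^*\). For independent samples \(y_1,\dots,y_k\sim\pi_\theta\), the \texttt{pass@k} value is
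\begin{equation}
J_k(\theta)=\Pr(y_i\in Y^*\text{ for some } i\le k).
\end{equation}
A \emph{mode} is any nonempty subset of \(Y^*\). For the discovered mode \(M_1\) we write \(p(\theta)=\pi_\theta(M_1)\). At training step \(t\) we abbreviate \(\pi_t=\pi_{\theta_t}\) and \(p_t=p(\theta_t)\).

\subsection{Policy Updates in RLVR}

Training draws a batch \(y_1,\dots,y_k\) from \(\pi_t\) and ascends the log-likelihood of its correct members. With learning rate \(\eta>0\), this is the \emph{sampled update}
\begin{equation}
\theta_{t+1}=\theta_t+\eta g,\qquad g=\sum_{i=1}^k V(y_i)\,\nabla_\theta\log\pi_{\theta_t}(y_i).
\label{eq:sampled}
\end{equation}
The factor \(V\) is absent in \cite{yu2025}, whose proof treats every sample outside \(M_2\) as a member of \(M_1\). That is the special case \(V\equiv1\). The same proof then substitutes \(\nabla\log p(\theta_t)\) for \(g\), and argues monotonicity for the resulting \emph{mode update}
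\begin{equation}
\theta_{t+1}=\theta_t+\frac{\eta}{p_t}\nabla p(\theta_t).
\label{eq:mode}
\end{equation}
We treat \eqref{eq:mode} in Section~\ref{sec:main} and \eqref{eq:sampled} in Section~\ref{sec:sampled}.

\subsection{Pass@k and Monotone Improvement}

Walder and Karkhanis \cite{walder2025} construct unbiased estimators of the \texttt{pass@k} gradient. Yu \cite{yu2025} observes that on each prompt this gradient is a multiple of the \texttt{pass@1} gradient, while Barakat et al.\ \cite{barakat2026} show that the two can conflict once prompts are averaged. We know of no proof of the full Exploration Vanishing theorem other than the original argument.

Each of our three inequalities has appeared before. The union bound for a rare mode is used by d'Aliberti et al.\ \cite[Appendix P.2]{daliberti2026}, and the standard ordering \(J_1\le J_k\le1\) is recorded in \cite{barakat2026}. The idea of bounding reward from below by a log-likelihood comes from the expectation-maximization analysis of Dayan and Hinton \cite{dayan1997}, which Singh et al.\ \cite{singh2023} apply to self-training of LLMs. Closest to our argument is Le Roux \cite[Lemmas 1 and 2]{leroux2016}, who obtains such a bound from \(u\ge1+\log u\) and notes that it is tangent at the current policy. Our contribution is to see that this bound, with the indicator of one mode as the reward, gives the passage from likelihood to mass that \cite{yu2025} approximates.

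For sampled updates, the principle that the mean step follows the reward gradient is due to Williams \cite{williams1992}. Hu et al.\ \cite{hu2025} show, in a first-order analysis of a different logit update, that unsampled responses can contribute negatively to the change in correct mass. Our counterexample is an exact instance of a similar effect.

\section{Analysis of Exploration Vanishing}

\subsection{The Gradient Relation}

The other theorem of \cite{yu2025} (Theorem 3.1 there) is already a single application of the chain rule. Independence gives \(J_k=1-(1-J_1)^k\), so
\[
\nabla J_k=k(1-J_1)^{k-1}\,\nabla J_1,\qquad 0\le k(1-J_1)^{k-1}\le k.
\]
We claim no simplification of this identity. Neither it nor the formula for \(J_k\) is needed below.

\subsection{A Short Proof of Exploration Vanishing}
\label{sec:main}

When \(M_2\) goes unobserved, the optimizer fits samples from \(M_1\). We measure its progress by the expected gain in log-likelihood on that mode,
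\begin{equation}
G(\theta)=\sum_{y\in M_1}\pi_t(y)\log\frac{\pi_\theta(y)}{\pi_t(y)}.
\label{eq:gain}
\end{equation}

\begin{theorem}[Exploration Vanishing, exact form]
\label{thm:main}
Suppose that \(M_1,M_2\subseteq Y^*\) are disjoint modes with \(\pi_t(M_2)<\epsilon\), and draw \(k\) samples from \(\pi_t\).
\begin{enumerate}
\item The batch meets \(M_2\) with probability less than \(k\epsilon\).
\item Every update satisfies \(p_{t+1}-p_t\ge G(\theta_{t+1})\). Hence \(p_{t+1}\ge p_t\) for every update that does not lower the expected log-likelihood on \(M_1\). This includes the mode update \eqref{eq:mode} for all sufficiently small \(\eta\).
\item We have \(0\le J_k(\theta_t)-J_1(\theta_t)\le1-p_t\). Hence the gap tends to zero as \(p_t\to1\), uniformly in \(k\).
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1: Discovery of \(M_2\). By the union bound,
\[
\Pr(y_i\in M_2\text{ for some }i\le k)\le k\,\pi_t(M_2)<k\epsilon.
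\]

Step 2: Growth of \(M_1\). Since \(u-1\ge\log u\) for \(u>0\), every \(\theta\) satisfies
\begin{equation}
p(\theta)-p_t=\sum_{y\in M_1}\pi_t(y)\left(\frac{\pi_\theta(y)}{\pi_t(y)}-1\right)\ge G(\theta).
\label{eq:key}
\end{equation}
By \eqref{eq:gain}, \(G(\theta_t)=0\) and \(\nabla G(\theta_t)=\nabla p(\theta_t)\), so \eqref{eq:mode} is a gradient ascent step on \(G\). Either the step is zero or \(G\) has positive derivative along it. In both cases \(G(\theta_{t+1})\ge0\) for small \(\eta\).

Step 3: Closing of the gap. Every response in \(M_1\) is correct, and further attempts cannot undo a success, so
\[
p_t\le J_1(\theta_t)\le J_k(\theta_t)\le1. \qedhere
\]
\end{proof}

The only calculus left is the fact that a short gradient step goes uphill, which is also the rigorous content of the expansion of \(p_{t+1}\) in \cite{yu2025}. Inequality \eqref{eq:key} itself uses no derivative, so it applies to any optimizer and to steps of any length. Step 3 no longer assumes that only \(M_1\) is correct. This completes the proof of the theorem; the next subsection examines how far its second claim extends.

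\subsection{Sampled Batches and Learning Rates}
\label{sec:sampled}

The argument carries over to the sampled update, with no substitution for \(g\). We call \(\nabla_\theta\log\pi_{\theta_t}(y)\) the \emph{score} of \(y\).

\begin{corollary}[Sampled update]
\label{cor:sampled}
In Theorem~\ref{thm:main}, let \(Y^*=M_1\cup M_2\) and use the update \eqref{eq:sampled}. Let \(E\) be the event that the batch misses \(M_2\), so that \(\Pr(E)>1-k\epsilon\). The following hold for all sufficiently small \(\eta>0\).
\begin{enumerate}
\item If \(\nabla p(\theta_t)\ne0\), then \(\mathbb{E}[p_{t+1}\mid E]>p_t\).
\item If all responses in \(M_1\) have the same score, for instance if \(M_1\) is a single response, then \(p_{t+1}\ge p_t\) for every batch in \(E\).
\end{enumerate}
\end{corollary}

\begin{proof}
Given \(E\), each sample has law \(\pi_t(y)/(1-\pi_t(M_2))\) outside \(M_2\), and it is correct exactly when it lies in \(M_1\). Thus
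\[
\mathbb{E}[g\mid E]=c\,\nabla G(\theta_t),\qquad c=\frac{k}{1-\pi_t(M_2)}.
\]
The finite sum \(\mathbb{E}[G(\theta_t+\eta g)\mid E]\) therefore vanishes at \(\eta=0\) and has derivative \(c\|\nabla p(\theta_t)\|^2\) there. If this derivative is nonzero, the sum is positive for small \(\eta>0\), and averaging \eqref{eq:key} proves the first claim.

If the scores on \(M_1\) all equal \(s\), then \(\nabla p(\theta_t)=p_ts\). On \(E\) we have \(g=Ns\), where \(0\le N\le k\) counts the correct samples. So \eqref{eq:sampled} is the mode update with rate \(N\eta\), and Theorem~\ref{thm:main} proves the second claim.
\end{proof}

The second case is precisely the one in which the substitution of \cite{yu2025} is exact, up to the factor \(k\), on every batch from \(M_1\). Indeed, applying \(g=k\nabla\log p(\theta_t)\) to \(k\) copies of a response forces its score to be \(\nabla\log p(\theta_t)\). When the scores differ, monotonicity can fail on most batches.

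\begin{proposition}[Failure for individual batches]
\label{prop:counter}
Take three responses, all correct, with \(M_1=\{a,b\}\), \(M_2=\{c\}\), and the softmax policy
\[
\bigl(\pi_\theta(a),\pi_\theta(b),\pi_\theta(c)\bigr)\propto(1,e^v,e^w),\qquad\theta=(v,w).
\]
Fix any \(k\ge1\), \(\eta>0\) and \(\gamma\in(0,1)\), and choose \(\theta_t\) with \(\pi_t=(1-\gamma-\delta,\gamma,\delta)\). For all sufficiently small \(\delta>0\), the update \eqref{eq:sampled} gives \(p_{t+1}<p_t\) with probability at least \((1-\gamma-\delta)^k\).
\end{proposition}

\begin{proof}
With the stated probability, every sample equals \(a\), whose score is \((-\gamma,-\delta)\). Writing \(\lambda=k\eta\), we then have
\[
\frac{\pi_{t+1}(c)}{\pi_t(c)}
=\frac{e^{-\lambda\delta}}{1-\gamma-\delta+\gamma e^{-\lambda\gamma}+\delta e^{-\lambda\delta}}
\;\xrightarrow{\ \delta\to0\ }\;
\frac{1}{1-\gamma+\gamma e^{-\lambda\gamma}}>1.
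\]
For small \(\delta\), the mode \(M_2\) thus gains mass and \(M_1\) loses it.
\end{proof}

Here the update favors \(a\) mainly by suppressing \(b\), and \(c\) receives part of the released mass. Taking \(\epsilon=2\delta\to0\), the lower bound on the failure probability tends to \((1-\gamma)^k\), which is arbitrarily close to one for small \(\gamma\).

It remains to ask how small the learning rate in the mode update must be. There are two situations.

\textbf{Situation I, bounded curvature:} Suppose that \(\theta\mapsto\nabla\log\pi_\theta(y)\) is \(\beta\)-Lipschitz for each \(y\in M_1\). Then \(\nabla G\) is \(\beta p_t\)-Lipschitz, and integrating along a segment gives the usual bound \(G(\theta_t+h)\ge\nabla G(\theta_t)^\top h-\tfrac12\beta p_t\|h\|^2\). By \eqref{eq:key}, the mode update satisfies
\begin{equation}
p_{t+1}\ge p_t+\Bigl(1-\frac{\beta\eta}{2}\Bigr)\frac{\eta}{p_t}\|\nabla p(\theta_t)\|^2.
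\end{equation}
This turns the first-order formula of \cite{yu2025} into a true inequality. Any fixed \(\eta\le2/\beta\) makes the entire sequence \((p_t)\) nondecreasing.

\textbf{Situation II, unrestricted curvature:} No learning rate works for all policies. Take two responses, one in each mode, with \(\pi_\theta(M_2)=\delta(1-\tfrac12\sin\omega\theta)\), where \(0<\delta<\min(\epsilon,\tfrac12)\) and \(\theta_t=0\). The mode update gives \(\omega\theta_{t+1}=\eta\delta\omega^2/(2-2\delta)\). For any \(\eta>0\) we can choose \(\omega\) so that this equals \(4\). Since \(\sin4<0\), we get \(p_{t+1}<p_t\).

\section{Discussion and Conclusion}

We have derived the three claims of the Exploration Vanishing theorem from a union bound, the inequality \(u-1\ge\log u\), and the ordering \(p_t\le J_1\le J_k\le1\). The proof makes no approximation and never evaluates \texttt{pass@k}.

It also separates the roles of the hypotheses. The rarity of \(M_2\) serves only to keep that mode out of the batch. The growth of \(M_1\) comes from fitting its expected log-likelihood, and fitting a single batch can have the opposite effect. The gap closes whenever the mass of \(M_1\) approaches one, whatever the algorithm. As in \cite{yu2025}, this last claim is conditional: the theorem does not assert that \(p_t\to1\).

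\section*{Broader Impact Statement}

This paper simplifies and clarifies an existing mathematical result. It introduces no model, dataset or training method.

\end{document}
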